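\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\err}{\mathcal E}
\newcommand{\op}{\mathrm{op}}

\title{Estimation in Tournaments and Graphs\\ with a Latent Partial Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the probability matrix of a tournament or a random graph on $n$ vertices from one observation per pair. Chatterjee and Mukherjee treated matrices that are monotone with respect to a latent total order. We ask what happens when the latent order is only partial, of width $w$. For every fixed $w$ the minimax mean squared error is still $1/n$, up to logarithmic factors. We construct a polynomial time estimator with error $n^{-4/5}$, again up to logarithmic factors. We also prove that for every $w\ge2$, no estimator given by polynomials of degree $n^{o(1)}$ has a better exponent. In this sense the computational exponent is exactly $4/5$ for every fixed width other than one.
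\end{abstract}

\section{Introduction}

Chatterjee and Mukherjee \cite{CM} analyze two problems in which the vertices can be arranged in a single unknown line. In both problems it is easy to imagine vertices that cannot be compared.

\begin{itemize}
\item In a tournament, $\theta_{ij}$ is the chance that team $i$ beats team $j$. Strong stochastic transitivity (SST) requires that, of any two teams, one does at least as well as the other against every opponent. Suppose instead that team $i$ has a hidden skill $x_i$ and a hidden playing style $z_i\in\{1,\dots,w\}$, and that $\theta_{ij}=F_{z_iz_j}(x_i-x_j)$ for unknown nondecreasing functions $F_{zz'}$. Teams of the same style are then comparable, but the styles may beat one another cyclically.

\item In a graph, $\theta_{ij}$ is the chance that $i$ and $j$ are linked. The monotone model of \cite{CM} describes differences in popularity, but it rules out even two assortative communities. Both features are present if $\theta_{ij}=f_{z_iz_j}(x_i,x_j)$, where $z_i$ is a hidden community, $x_i$ is a hidden popularity, and each $f_{zz'}$ is nondecreasing in both arguments. This is a nonparametric degree corrected block model.
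\end{itemize}

In each example the latent order is a union of $w$ chains. The purpose of this paper is to find out how much it costs to pass from one chain to several. Statistically it costs almost nothing. Computationally a new exponent appears, already at $w=2$.

\subsection{Formal setup}

We observe independent $y_{ij}\sim\mathrm{Bern}(\theta_{ij})$ for $1\le i<j\le n$. The diagonal of $\theta$ is zero. For $i\ne j$ we have $\theta_{ji}=1-\theta_{ij}$ in a tournament and $\theta_{ji}=\theta_{ij}$ in a graph.

\begin{definition}
Write $i\preceq j$ if $\theta_{il}\le\theta_{jl}$ for all $l\notin\{i,j\}$ and, in the tournament case, also $\theta_{ij}\le1/2$. A \emph{chain} is a set of vertices that can be listed so that $i\preceq j$ whenever $i$ precedes $j$. Let $\Theta_w$ be the set of matrices for which $[n]=\{1,\dots,n\}$ can be partitioned into at most $w$ chains.
\end{definition}

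Every statement about $\Theta_w$ holds for tournaments and for graphs. The class $\Theta_1$ is the parameter space of \cite{CM}. For an adjacency matrix, the least admissible $w$ is the Dilworth number of the graph \cite{FH}.

We say that a rectangular matrix has \emph{width at most $w$} if its rows can be partitioned into at most $w$ chains for the coordinatewise order, and so can its columns. If $\theta\in\Theta_w$ and $S,T$ are disjoint, then the submatrix $\theta[S,T]$ has width at most $w$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. A partition of the rows is identified with the orthogonal projection $\Pi$ that averages within its parts. Its \emph{cost} on a matrix $X$ is $\|(I-\Pi)X\|^2$.

\subsection{The estimator}\label{algo}

We describe the estimator for a rectangular data matrix $Y$ with entries in $[0,1]$ and at most $n$ rows and $n$ columns. Put
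\[
k=\lceil n^{2/5}\rceil,\qquad m=n/k,\qquad L=\lceil\log_2n\rceil+1,\qquad \ell=2wL,\qquad K=\ell^8 .
\]
We need three ingredients.

First, to \emph{cluster into $r$ parts} means to find a partition of the rows into at most $r$ parts whose cost is within a universal constant factor of the smallest possible. This can be done in polynomial time in any dimension \cite{JV}.

Second, for a matrix $U$ with rows $U_1,\dots,U_s$, where $s\ge3$, let $H=I-\mathbf 1\mathbf 1^T/s$ and define
\begin{equation}\label{gram}
\G(U)=H\big(UU^T-D(U)\big)H .
\end{equation}
Here $D(U)$ is diagonal, and its $i$th entry is the average of $\langle U_i-U_j,U_i-U_l\rangle$ over distinct $j,l\ne i$. The terms $\|U_i\|^2$ cancel in \eqref{gram}, so $\G(U)$ involves only inner products of distinct rows. Also, $\G(U)$ does not change when a common vector is added to all rows.

Third, a matrix is \emph{$K$-additive} if its entries have the form $\alpha+\beta_i+\beta'_j$, where each of $\beta$ and $\beta'$ has at most $K$ nonzero coordinates.

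The estimator repeatedly improves a \emph{pilot} matrix $X$, which is initially zero.

\begin{enumerate}
\item[(a)] \textbf{Banding.} For $a\in[k]$, the row \emph{band} $B_a$ consists of the rows of $Y$ whose sum lies in $((a-1)m,am]$. Zero rows go to $B_1$. Define column bands $B'_b$ in the same way. Give column band $b$ the weight $c_b=1+|B'_b|/m$, and let $c(J)$ be the total weight of a set $J$ of column bands. All the weights add up to at most $2k$.

\item[(b)] \textbf{Forming classes.} Fix $a$ and write $X_b=X[B_a,B'_b]$. For each $q\in\{1,2,4,\dots\}$ with $q<k$, start with $\mathcal B=[k]$ and repeat the following $2L$ times. Put $\Sigma=\sum_{b\in\mathcal B}X_bX_b^T$. Let $\lambda$ be one plus the sum of all eigenvalues of $\Sigma$ except the $w$ largest. Delete from $\mathcal B$ every $b$ for which
\[
\tau_b:=\mathrm{tr}\big(X_b^T(\Sigma+\lambda I)^{-1}X_b\big)>\frac{c_b}{4q}.
\]
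Let $\mathcal D_q$ be the set of all deleted indices. For the first power of two $q\ge k$, put $\mathcal D_q=[k]$. Assign $b$ to \emph{class} $q$ if $q$ is the least value with $b\in\mathcal D_q$. Each row band thus has at most $L$ classes. We identify a class $J$ with the union of its column bands, so that $|J|\le m\,c(J)$.

\item[(c)] \textbf{Grouping by the pilot.} For each $a$, each of its classes $J$ and each $1\le r\le\ell k$, cluster the rows of $X[B_a,J]$ into $r$ parts. Keep the value of $r$ that minimizes the cost plus $\ell^{28}k\,r\,c(J)$. Call the resulting parts \emph{groups}.

\item[(d)] \textbf{Splitting by the data.} For each group $g$ of class $J$, compute the rank $K$ truncated singular value decomposition of $\G(Y[g,J])$ and cluster its rows into $2K$ parts. Call these parts \emph{subgroups}. If $|g|\le2$, split $g$ into singletons instead.

\item[(e)] \textbf{Fitting.} Carry out (b)--(d) also with rows and columns exchanged. The block $B_a\times B'_b$ now has row subgroups, from the class containing $b$, and column subgroups, from the class containing $a$. Together they divide the block into rectangular \emph{cells}. On each cell fit a $K$-additive matrix to $Y$ by least squares, and truncate the entries to $[0,1]$. The result is the new pilot.

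\item[(f)] \textbf{Iterating.} Perform (b)--(e) a total of $2L$ times. The last pilot is the estimator $\widehat M$.
\end{enumerate}

\begin{remark}
The fit in (e) is easy to compute. By the orthogonality of the two way analysis of variance, $\beta$ and $\beta'$ can be optimized separately. For $\beta$, one discards up to $K$ row means so that the rest have the least sum of squared deviations, and the retained values can be taken consecutive in sorted order. Hence $\widehat M$ takes polynomial time, with an exponent that does not depend on $w$. As usual, we count the singular value decomposition as a polynomial time operation. No sample splitting is used.
\end{remark}

For a tournament or a graph, divide $[n]$ into halves $S,T$, apply the procedure to $y[S,T]$, and recurse inside $S$ and inside $T$. Symmetry or skew symmetry supplies the remaining entries. Call the result $\widehat\theta$.

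\section{Main results}

\begin{theorem}\label{main}
Let $n\ge2$. Let $Y$ have at most $n$ rows and $n$ columns and independent entries in $[0,1]$. If $M=\E Y$ has width at most $w$, then
\[
\E\|\widehat M-M\|^2\le C(w\log n)^{30}\,n^{6/5}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For all $n\ge2$ and $w\ge1$,
\[
\sup_{\theta\in\Theta_w}\frac1{n^2}\E\|\widehat\theta-\theta\|^2\le C\,\frac{(w\log n)^{30}}{n^{4/5}} .
\]
\end{corollary}

\begin{remark}
We assume no smoothness, no separation between the chains, and no balance between their sizes. We have not tried to reduce the power $30$. The content of the bound is the exponent of $n$.
\end{remark}

\begin{remark}
The estimator of \cite{CM} takes values in $\Theta_1$. It is therefore inconsistent on $\Theta_2$, for example on two equal assortative communities. Singular value thresholding \cite{USVT} does apply. Cutting each chain into $t$ runs according to expected degree gives a rank $wt$ approximation with mean squared error $O(1/t)$, and the analysis in \cite{SBGW} then yields the rate $\sqrt{w/n}$. We know of no better earlier guarantee in polynomial time for $w\ge2$.
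\end{remark}

\subsection{The exponent $4/5$}

Without computational constraints, a bounded number of chains is no harder than one chain. The following bound is a routine entropy calculation, which we give in the appendix.

\begin{proposition}\label{minimax}
For all $n\ge2$ and $w\ge1$,
\[
\inf_{\widetilde\theta}\sup_{\theta\in\Theta_w}\frac1{n^2}\E\|\widetilde\theta-\theta\|^2\le C\,\frac{w(\log n)^2}{n}.
\]
\end{proposition}

A lower bound of order $1/n$ holds already on $\Theta_1$ \cite{SBGW,CM}. So Corollary \ref{cor} misses the minimax rate by a factor of about $n^{1/5}$. The next theorem shows that low degree polynomials must lose the same factor.

\begin{theorem}\label{low}
Let $n\ge2$, $w\ge2$ and $D\ge1$. If every entry of $\widetilde\theta$ is a polynomial of degree at most $D$ in the observations, then
\[
\sup_{\theta\in\Theta_w}\frac1{n^2}\E\|\widetilde\theta-\theta\|^2\ge\frac{c}{D^{10}\,n^{4/5}} .
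\]
\end{theorem}

For $2\le w\le n^{o(1)}$ and $D=n^{o(1)}$, the bounds in Corollary \ref{cor} and Theorem \ref{low} are both $n^{-4/5+o(1)}$.

\begin{remark}
Theorem \ref{low} is unconditional, but it concerns a restricted class of estimators, and $\widehat\theta$ is not itself a low degree polynomial. Bounds of this kind are a standard form of evidence for computational hardness \cite{SW,LG}. They are not proofs against all polynomial time algorithms.
\end{remark}

\begin{remark}
Here is an informal explanation of the exponent. With $k$ bands, $\theta$ changes by about $1/k$ across a typical block, and ignoring this change costs $k^{-2}$. A band is an $(n/k)\times n$ matrix. A spectral method distinguishes two chains in it only when their rows are at squared distance at least $\sqrt k$, and confusing closer chains costs $\sqrt k/n$. The two errors agree at $k=n^{2/5}$. The difficulty in Theorem \ref{main} is that the changes in $\theta$ may be spread very unevenly over the blocks, and are masked by the differences between chains.
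\end{remark}

\subsection{Main contribution and earlier work}

For one chain, the polynomial time rate $n^{-1/2}$ of \cite{CM,SBGW} was improved to $n^{-3/4}$ by Mao, Pananjady and Wainwright \cite{MPW}. It was improved again to $n^{-5/6+o(1)}$ by Liu and Moitra \cite{LM} and by Pilliat, Carpentier and Verzelen \cite{PCV}, under repeated or Poissonized sampling. See \cite{CV} for a survey. These methods compare rows through sums over selected columns, and they rely on the difference of two rows having constant sign. With two chains this property fails. Theorem \ref{low} indicates that the rate $n^{-5/6}$ fails with it.

Our main contribution is to determine the exponent that replaces it. The proof never recovers the chains. It shows instead that one pass through (b)--(e) halves the error of \emph{any} pilot, up to an additive term of order $n^{6/5}$.

Several ingredients come from earlier work. Sorting by degrees is the first step in \cite{CM}, and blocking columns by their sums appears in \cite{MPW}. Refining groups of rows on selected columns is central to \cite{LM,PCV}, and \cite{PCV} uses a spectral step for this purpose. Iteratively reorganizing the rows and columns of a matrix was proposed in \cite{GC}. The numbers $\tau_b$ are block versions of ridge leverage scores \cite{CMM}, and iterative deletion of columns is used for robust low rank approximation in \cite{BK}. Imputing the diagonal of a Gram matrix is familiar from heteroskedastic principal component analysis \cite{ZCW}. Theorem \ref{low} uses the cumulant method of Schramm and Wein \cite{SW}, in the dual form of \cite{SoW}. Luo and Gao \cite{LG} applied that method to block models and smooth graphons.

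\subsection{Scope of future work}

Our upper and lower bounds do not match when $w$ grows as a power of $n$. If each pair is observed with a known probability $p$, one can record missing entries as zeros and apply Theorem \ref{main} to $pM$. This gives Corollary \ref{cor} with an extra factor $p^{-2}$, which we do not expect to be sharp as $p\to0$. It would also be interesting to obtain the exponent $4/5$ by reduction from a standard hardness conjecture.

\section{Proof of the corollary}

At depth $d\le\lceil\log_2n\rceil$ the recursion produces at most $2^{d-1}$ rectangles. Their sides are at most $n_d=\max(2,\lceil n/2^d\rceil)\le4n/2^d$. Each has independent entries and a mean of width at most $w$, and we run the procedure on it with $n_d$ in place of $n$. Every pair of vertices lies in exactly one rectangle. Theorem \ref{main} therefore gives
\[
\E\|\widehat\theta-\theta\|^2\lesssim(w\log n)^{30}\sum_{d\ge1}2^d(n/2^d)^{6/5}\lesssim(w\log n)^{30}n^{6/5}.\qquad\qed
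\]

\section{Proof of Theorem \ref{main}}

The loss is at most $n^2$, so we may assume that $n$ exceeds a universal constant. We will often use the inequalities $n\le k^3$ and $nm/k=m^2\le k^3$. Everything proved for rows also holds for columns.

\subsection{Step 1}

We first control the noise $Z=Y-M$ uniformly over all the choices that the algorithm can make.

A \emph{row layout} consists of an assignment of the rows and of the columns to $k$ bands, a division of the column bands into at most $L$ classes for each row band, and a partition of each row band for each of its classes. A layout tiles the matrix by rectangles $g\times J$, and $\sum|g|\le nL$. Column layouts are defined in the same way. A row layout and a column layout with the same bands determine cells as in (e).

For a rectangle $g\times J$, define
\[
\Gamma_{gJ}=\|HM[g,J]\|^2,\qquad \eta_{gJ}=\|\G(Y[g,J])-\G(M[g,J])\|_\op ,
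\]
with $\eta_{gJ}=0$ if $|g|\le2$. The following lemma is proved in the appendix.

\begin{lemma}\label{noise}
For large $n$, the following statements hold together with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] Every row sum and column sum of $Z$ is less than $m/2$ in absolute value.
\item[(ii)] For every row layout, with sums taken over its rectangles,
\[
\sum\eta_{gJ}\lesssim L\sqrt{n\sum\big(|J|+\Gamma_{gJ}\big)}+nL^2 .
\]
The same holds for column layouts.
\item[(iii)] For every pair of layouts with $N$ cells, and every matrix $A$ that is $2K$-additive on each cell,
\[
\langle Z,A\rangle^2\lesssim(NKL+nL^2)\|A\|^2 .
\]
\end{enumerate}
\end{lemma}

From now on we work on this event, and the argument is deterministic.

\subsection{Step 2}

Monotonicity enters through two lemmas. Fix partitions of the rows and of the columns of $M$ into at most $w$ chains. The \emph{within chain variation} of a submatrix is the cost of partitioning its rows by chain.

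\begin{lemma}\label{chain}
Let a submatrix of $M$ have within chain variation $\gamma^2$. For every integer $t\ge1$, its rows have a partition into at most $\ell t$ parts with cost at most $4\gamma^2/t$.
\end{lemma}

\begin{proof}
It suffices to treat one chain using $2Lt$ parts. Let $x_0$ be its middle row. List the rows from the top of the chain down to $x_0$ as $x_1,x_2,\dots$, and put $\rho_j=\|x_{2^j}-x_0\|^2$. Cut the rows with index in $[2^j,2^{j+1})$ into at most $t$ runs of length at most $\lceil2^j/t\rceil$.

The cost of a run is at most $2^j/t$ times its squared diameter. Increments along a chain have nonnegative inner products, so the squared diameters of these runs add up to at most $\rho_j$. Moreover $\|x_i-x_0\|^2\ge\rho_j$ for $i\le2^j$. Hence the upper half of the chain has total cost at most
\[
\frac1t\sum_j2^j\rho_j\le\frac2t\sum_i\|x_i-x_0\|^2 .
\]
Treat the lower half in the same way. Finally, $x_0$ is a coordinatewise median, and the sum of squares about a median is at most twice the sum of squares about the mean.
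\end{proof}

Let $\gamma_{ab}^2$ be the within chain variation of $M[B_a,B'_b]$. The second lemma says that most of these numbers are small.

\begin{lemma}\label{bands}
There are $h_{ab},e_{ab}\ge0$ such that
\[
\gamma_{ab}^2\le\min(1,h_{ab})\,e_{ab},\qquad \sum_{a,b}e_{ab}\le4nm,\qquad \sum_ah_{ab}\le2w^2\quad\text{for every }b .
\]
\end{lemma}

\begin{proof}
Call a nonempty intersection of a chain and a band a \emph{segment}. For a row segment $A$, let $v_j(A)$ be the maximum minus the minimum of column $j$ on $A$. For a column segment $A'$, define $u_i(A')$ in the same way for row $i$. Put
\[
\bar v_{AA'}=\frac1{|A'|}\sum_{j\in A'}v_j(A),\qquad e_{AA'}=|A'|\sum_{i\in A}u_i(A')+|A|\sum_{j\in A'}v_j(A).
\]
Choose $j_*\in A'$ with $v_{j_*}(A)\le\bar v_{AA'}$. For $j\in A'$, let $\mu_j$ be a median of column $j$ on $A$. Comparing column $j$ with column $j_*$ gives
\[
\sum_{i\in A}(M_{ij}-\mu_j)^2\le v_j(A)\min_\mu\sum_{i\in A}|M_{ij}-\mu|\le v_j(A)\Big(\sum_{i\in A}u_i(A')+|A|\bar v_{AA'}\Big).
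\]
Summed over $j\in A'$, the right side equals $\bar v_{AA'}e_{AA'}$. Let $h_{ab}$ and $e_{ab}$ be the sums of $\bar v_{AA'}$ and of $e_{AA'}$ over $A\subset B_a$ and $A'\subset B'_b$. Since $\bar v_{AA'}\le1$, the first claim follows.

The sum $\sum_jv_j(A)$ over all columns is the difference between the row sums of $M$ at the top and bottom of $A$. By Lemma \ref{noise}(i) it is at most $2m$. Likewise $\sum_iu_i(A')\le2m$. This proves the second claim.

By Lemma \ref{noise}(i) again, if $a'\ge a+2$ then every row of $M$ in $B_{a'}$ has a larger sum than every row in $B_a$. So the segments of one chain in the even bands lie above one another, and so do those in the odd bands. Thus $\sum_Av_j(A)\le2w$ for every $j$. A column band has at most $w$ segments, which gives the third claim.
\end{proof}

\subsection{Step 3}

Let $X$ be any pilot with entries in $[0,1]$, and put
\[
\err=\|X-M\|^2,\qquad \Psi=\ell\,\err+\ell^{32}k^3 .
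\]
Let $r_{aJ}$ be the value of $r$ selected in (c) for band $a$ and class $J$.

\begin{proposition}\label{groups}
The groups produced in (c) satisfy
\[
\sum_{g,J}\Gamma_{gJ}\lesssim\Psi,\qquad \sum_{a,J}r_{aJ}\,c(J)\lesssim\frac{\Psi}{\ell^{28}k}.
\]
\end{proposition}

\begin{proof}
Fix $a$. Let $V$ be the partition of $B_a$ by chain, and put $\widetilde\gamma_b=\|(I-V)X_b\|$. We first show that (b) detects the large values of $\widetilde\gamma_b$, although $V$ is unknown.

In each repetition, $\sum_{b\in\mathcal B}\tau_b=\mathrm{tr}\,\Sigma(\Sigma+\lambda I)^{-1}\le w+1$. The deleted weight is therefore at most $4q(w+1)$, and
\begin{equation}\label{weight}
c(\mathcal D_q)\le8\ell q .
\end{equation}
This also holds for the last value of $q$.

Put $\sigma=\sum_{b\in\mathcal B}\widetilde\gamma_b^2$. As $V$ has rank at most $w$, we have $\lambda\le1+\sigma$. Hence, for $b\in\mathcal B$,
\[
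\widetilde\gamma_b^2\le\big\|(I-V)(\Sigma+\lambda I)^{1/2}\big\|_\op^2\,\tau_b\le(\sigma+\lambda)\tau_b\le(2\sigma+1)\tau_b .
\]
Let $\mathcal S\subset[k]$ be any set with $c(\mathcal S)\le q$. The members of $\mathcal S$ that survive the repetition contribute at most $(2\sigma+1)/4$ to the new value of $\sigma$. The new value is thus at most $\sigma/2+1/4+\sum_{b\notin\mathcal S}\widetilde\gamma_b^2$. Initially $\sigma\le n^2$, so after $2L$ repetitions
\begin{equation}\label{peel}
\sum_{b\notin\mathcal D_q}\widetilde\gamma_b^2\le2+2\sum_{b\notin\mathcal S}\widetilde\gamma_b^2 .
\end{equation}

Now put $h_a=\sum_bc_bh_{ab}$ and $e_a=\sum_be_{ab}$, and let $\err_a$ be the contribution of the rows in $B_a$ to $\err$. Let $J$ be class $q$. The set $\mathcal S=\{b:h_{ab}>2h_a/q\}$ has weight at most $q/2$, and we claim that
\[
\sum_{b\in J}\widetilde\gamma_b^2\le2+2\sum_{b\notin\mathcal S}\widetilde\gamma_b^2 .
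\]
For $q\ge2$ this follows from \eqref{peel} at $q/2$, because $J$ is disjoint from $\mathcal D_{q/2}$. For $q=1$ it holds because $\mathcal S$ is empty. Since $\sum_b(\widetilde\gamma_b-\gamma_{ab})^2\le\err_a$, Lemma \ref{bands} yields
\[
\sum_{b\in J}\gamma_{ab}^2\lesssim1+\err_a+\min(1,2h_a/q)\,e_a .
\]

Apply Lemma \ref{chain} to $M[B_a,J]$ with $t=\max\{1,\lceil k\min(1,2h_a/q)\rceil\}\le k$. The resulting partition has cost $\lesssim1+\err_a+e_a/k$ on $M[B_a,J]$, and hence also on $X[B_a,J]$. So does the clustering computed in (c) for $r=\ell t$. By \eqref{weight}, this $r$ satisfies $r\,c(J)\le\ell c(J)+16\ell^2kh_a$.

We sum over bands and classes, using $\sum_ae_a\le4nm$ and $\sum_ah_a\le4w^2k$. The minimized criteria in (c) add up to at most a constant times
\[
L(k+\err+m^2)+\ell^{28}k\,\big(\ell k^2+L\ell^2w^2k^2\big)\lesssim\Psi .
\]
This bounds the total penalty, which is the second claim. It also bounds the total cost of the groups on $X$. Their total cost on $M$ is at most twice that plus $2\err$, which gives the first claim.
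\end{proof}

\subsection{Step 4}

So far we have only reorganized the pilot. The improvement comes from (d), which reduces the variation inside a group by a factor of order $\ell^2$, apart from noise and a few exceptional rows. Some exceptions must be allowed, because inner products of distinct rows need not reveal a row that differs from all the others.

\begin{lemma}\label{split}
Each group $g$ of class $J$ contains a set $O$ of at most $K$ rows with the following property. If $\Pi^*$ is obtained from the subgroups of $g$ by making each row of $O$ a singleton, then
\[
\|(I-\Pi^*)M[g,J]\|^2\lesssim\ell^{-2}\,\Gamma_{gJ}+\ell^6\eta_{gJ}.
\]
\end{lemma}

\begin{proof}
We may assume $s=|g|\ge3$. Write $R=HM[g,J]$, $\Gamma=\|R\|^2$, $\eta=\eta_{gJ}$ and $D=D(R)$. Then
\[
G:=\G(M[g,J])=RR^T-HDH,\qquad \sum_i|D_{ii}|\le\frac1{s-1}\sum_{i,j}\|R_i-R_j\|^2\le3\Gamma .
\]
The singular values of $G$ therefore add up to at most $4\Gamma$. Its rank $K$ truncation $G_K$ satisfies $\|G-G_K\|_\op\le4\Gamma/K$ and $\|G-G_K\|\le4\Gamma/\sqrt K$.

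Let $F$ be the truncation computed in (d). Weyl's inequality gives $\|F-G_K\|_\op\le8\Gamma/K+2\eta$, and $F-G_K$ has rank at most $2K$. Let $O$ index the $\min(K,s)$ largest values of $|D_{ii}|$, and let $D_O$ be the corresponding part of $D$. Then $\|D-D_O\|\le3\Gamma/\sqrt K$. As $K=\ell^8$, these estimates give
\[
F=RR^T-HD_OH+\Delta,\qquad\|\Delta\|\lesssim\ell^{-4}\Gamma+\ell^4\eta .
\]
If $\Pi$ is any partition in which the rows of $O$ are singletons, then $(I-\Pi)HD_O=(I-\Pi)D_O=0$. For such a partition,
\begin{equation}\label{features}
(I-\Pi)F=(I-\Pi)(RR^T+\Delta).
\end{equation}

The within chain variation of $M[g,J]$ is at most $\Gamma$. Apply Lemma \ref{chain} with $t=\ell^7$ and then isolate the rows of $O$. We obtain a partition $\Pi$ with at most $2K$ parts and $\|(I-\Pi)R\|^2\le4\ell^{-7}\Gamma$. By \eqref{features},
\[
\|(I-\Pi)F\|\le2\ell^{-7/2}\Gamma+\|\Delta\| .
\]
The subgroups achieve this bound up to a constant, and so does their refinement $\Pi^*$. Put $E=(I-\Pi^*)R=(I-\Pi^*)M[g,J]$. Using \eqref{features} for $\Pi^*$, we get
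\[
\|EE^T\|\le\|(I-\Pi^*)RR^T\|\lesssim\ell^{-7/2}\Gamma+\ell^4\eta .
\]
Finally, Lemma \ref{chain} with $t=\ell^2$ shows that $R$, and hence $E$, is within squared distance $4\Gamma/\ell^2$ of a matrix of rank at most $\ell^3$. The Cauchy--Schwarz inequality for the $\ell^3$ largest squared singular values of $E$ now gives
\[
\|E\|^2\le\ell^{3/2}\|EE^T\|+4\ell^{-2}\Gamma\lesssim\ell^{-2}\Gamma+\ell^6\eta .\qedhere
\]
\end{proof}

We add these bounds over all groups. By Proposition \ref{groups},
\[
n\sum_{g,J}\big(|J|+\Gamma_{gJ}\big)\lesssim nm\sum_{a,J}r_{aJ}\,c(J)+n\Psi\lesssim k^3\Psi .
\]
Since $k^3\le\ell^{-32}\Psi$, Lemma \ref{noise}(ii) gives $\sum\eta_{gJ}\lesssim\ell^{-15}\Psi$. Therefore
\begin{equation}\label{bias}
\sum_{g,J}\|(I-\Pi^*)M[g,J]\|^2\lesssim\ell^{-2}\Psi .
\end{equation}

\subsection{Step 5}

It remains to analyze the fit (e). Let $r_{ab}$ and $r'_{ab}$ be the values of $r$ used for the rows and for the columns of block $(a,b)$. We have $r'_{ab}\le\ell k$ and $c_b\ge1$, so Proposition \ref{groups} gives
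\begin{equation}\label{cells}
K^2\sum_{a,b}r_{ab}r'_{ab}\le\ell^{17}k\sum_{a,J}r_{aJ}\,c(J)\lesssim\ell^{-11}\Psi .
\end{equation}
The number $N$ of cells is at most four times the left side.

In each block, average $M$ over the row partitions $\Pi^*$ and over the corresponding column partitions. Call the result $\overline M$. For orthogonal projections $P,P'$ and any matrix $U$,
\[
\|U-PUP'\|^2\le\|(I-P)U\|^2+\|U(I-P')\|^2 .
\]
So \eqref{bias} and its column version give $\|M-\overline M\|^2\lesssim\ell^{-2}\Psi$.

Call a row or column of a cell exceptional if it belongs to the relevant set $O$, and ordinary otherwise. Within a cell, $\overline M$ is constant where an ordinary row meets an ordinary column. It depends only on the row where an exceptional row meets an ordinary column, and only on the column in the opposite case. Hence there is a matrix $A$, which is $K$-additive on each cell, that agrees with $\overline M$ except where an exceptional row meets an exceptional column. It can be chosen with $|A_{ij}-\overline M_{ij}|\le2$ at those entries. Their number is at most the left side of \eqref{cells}. Thus $\|A-M\|^2\lesssim\ell^{-2}\Psi$.

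Let $\widehat A$ be the least squares fit before truncation. By its definition,
\[
\|\widehat A-M\|^2\le\|A-M\|^2+2\langle Z,\widehat A-A\rangle .
\]
The difference $\widehat A-A$ is $2K$-additive on each cell. Lemma \ref{noise}(iii), together with \eqref{cells} and $KL\le\ell^9$, gives
\[
\|\widehat A-M\|^2\lesssim\|A-M\|^2+NKL+nL^2\lesssim\ell^{-2}\Psi=\frac{\err}{\ell}+\ell^{30}k^3 .
\]
Truncation to $[0,1]$ can only reduce the error. Since $\ell\ge\log n$ and $n$ is large, the new pilot has squared error at most $\err/2+C\ell^{30}k^3$.

This holds for every pilot on the single event of Lemma \ref{noise}. The initial squared error is at most $n^2$, so after $2L$ passes it is $\lesssim\ell^{30}k^3\lesssim(w\log n)^{30}n^{6/5}$. The complementary event contributes at most $n$ to the risk. \qed

\section{Proof of Theorem \ref{low}}

\subsection{A prior on $\Theta_2$}

Let $S=\{1,\dots,\lfloor n/2\rfloor\}$ and $T=[n]\setminus S$. Put $k=\lceil n^{2/5}\rceil$ and
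\[
h=\frac1{100(D+1)^5k}.
\]
Divide each of $S$ and $T$ into $k$ fixed bands of size at most $2n/k$, and let $a(i)\in[k]$ be the index of the band of $i$. Take independent uniform signs $u_i$ for $i\in[n]$ and $\varepsilon_{ab}$ for $a,b\in[k]$. For $i\in S$ and $j\in T$, set
\[
\theta_{ij}=\frac12+\frac{a(i)+a(j)-1}{8k}+\Delta_{ij},\qquad\Delta_{ij}=h\,u_iu_j\,\varepsilon_{a(i)a(j)} .
\]
These values lie in $[1/2,3/4]$. For a tournament, put $\theta_{ij}=1/2$ inside $S$ and inside $T$. For a graph, put $\theta_{ij}=3/4$ inside $S$ and $\theta_{ij}=1/2$ inside $T$.

Since $2h\le1/(8k)$, the vertices of $S$ with a given sign form a chain, and so do those of $T$. Also $j\preceq i$ whenever $j\in T$ and $i\in S$. Hence all the vertices with a given sign form one chain, and $\theta\in\Theta_2\subset\Theta_w$. Expectations below include this prior.

\subsection{Reduction to cumulants}

For each pair $e=(i,j)$ with $i<j$, write $y_e=\mathbf 1\{U_e\le\theta_e\}$, where the $U_e$ are independent and uniform on $[0,1]$. Put
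\[
W_e=4\cdot\mathbf 1\{U_e\le1/4\}-4\cdot\mathbf 1\{U_e>3/4\}.
\]
Then $\E W_e=0$, $\E W_e^2=8$ and $\E[W_ey_e\mid\theta]=1$.

Fix $e_0\in S\times T$. For a set $\alpha$ of pairs, let $\kappa_\alpha$ be the joint cumulant of $\Delta_{e_0}$ and the variables $\theta_e$, $e\in\alpha$. Define $\Phi_{e_0}=\sum_{|\alpha|\le D}\kappa_\alpha\prod_{e\in\alpha}W_e$. For $|\beta|\le D$, the recursion between moments and cumulants gives
\[
\E\Big[\Phi_{e_0}\prod_{e\in\beta}y_e\Big]=\sum_{\alpha\subset\beta}\kappa_\alpha\,\E\prod_{e\in\beta\setminus\alpha}\theta_e=\E\Big[\Delta_{e_0}\prod_{e\in\beta}y_e\Big].
\]
Every polynomial $f$ of degree at most $D$ therefore satisfies
\begin{equation}\label{dual}
\E(f(y)-\Delta_{e_0})^2=\E f^2-2\E[f\Phi_{e_0}]+h^2\ge h^2-\E\Phi_{e_0}^2 .
\end{equation}
Here $\E\Phi_{e_0}^2=\sum_{|\alpha|\le D}8^{|\alpha|}\kappa_\alpha^2$ and $\kappa_\emptyset=0$. Cumulants of order at least two are unaffected by deterministic shifts. Thus
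\begin{equation}\label{sumcum}
\sum_{e_0}\E\Phi_{e_0}^2\le\sum_{r=2}^{D+1}8^{r-1}\Lambda_r,\qquad \Lambda_r=\sum_{e_1,\dots,e_r\in S\times T}\kappa(\Delta_{e_1},\dots,\Delta_{e_r})^2 .
\end{equation}

\subsection{Counting}

Suppose that $\kappa(\Delta_{e_1},\dots,\Delta_{e_r})\ne0$. Changing the sign of one $\varepsilon_{ab}$ shows that each pair of bands occurs an even number of times among $e_1,\dots,e_r$. So $r=2j$, and at most $j$ pairs of bands occur. Changing the sign of one $u_i$ shows that each vertex occurs an even number of times, so at most $2j$ vertices occur. The pairs of bands that occur form a connected graph, since otherwise the variables would split into two independent families. So at most $j+1$ bands occur.

To specify such a tuple, we choose a list of $j+1$ bands, then a list of $2j$ vertices in them, and then the $4j$ endpoints from that list. The number of tuples is therefore at most
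\[
(2k)^{j+1}\big((j+1)\,2n/k\big)^{2j}(2j)^{4j}.
\]
The expansion of a cumulant in moments gives $|\kappa|\le r^rh^r$. Using $j+1\le2j\le D+1$, we obtain
\[
8^{2j-1}\Lambda_{2j}\le\frac k4\,x^j,\qquad x=\frac{512(D+1)^{10}n^2h^4}{k}.
\]
As $k^5\ge n^2$, we have $x\le1/2$. The right side of \eqref{sumcum} is then at most
\[
\frac{kx}2=256(D+1)^{10}n^2h^4\le\frac{n^2h^2}{10}.
\]
Apply \eqref{dual} to each $\widetilde\theta_{e_0}$ minus the deterministic part of $\theta_{e_0}$, and use $|S||T|\ge n^2/5$. The average risk of $\widetilde\theta$ under the prior satisfies
\[
\frac1{n^2}\E\|\widetilde\theta-\theta\|^2\ge\frac{h^2}{10}\ge\frac{c}{D^{10}\,n^{4/5}}.\qquad\qed
\]

\section{Appendix}

\subsection{Proof of Lemma \ref{noise}}

By Hoeffding's inequality, (i) fails with probability at most $4n\exp(-m^2/(2n))$, and $m^2/n\ge n^{1/5}/4$. For the other two parts, note that the number of row layouts, and also of column layouts, is at most
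\[
k^{2n}L^{k^2}n^{nL}\le e^{CnL^2}.
\]

To prove (ii), fix a rectangle $g\times J$ with $s=|g|\ge3$. Put $R=HM[g,J]$ and $Z_0=Z[g,J]$. By shift invariance, $\eta_{gJ}=\|\G(R+Z_0)-\G(R)\|_\op$. Let $Q$ be the off diagonal part of $RZ_0^T+Z_0R^T+Z_0Z_0^T$. Then
\[
\G(R+Z_0)-\G(R)=H(Q+Q')H,
\]
where $Q'$ is diagonal and $Q'_{ii}$ is an average of terms $Q_{ij}+Q_{il}-Q_{jl}$. Deleting the diagonal at most doubles the operator norm, and $\E Z_0Z_0^T$ is diagonal. Hence
\[
\eta_{gJ}\le4\|Q\|_\op\le16\|RZ_0^T\|_\op+8\|Z_0Z_0^T-\E Z_0Z_0^T\|_\op .
\]
For unit vectors $u,v\in\mathbb R^s$, the variable $u^TRZ_0^Tv$ is subgaussian with variance proxy at most $\Gamma_{gJ}$. The variable $\|Z_0^Tu\|^2$ is a sum of $|J|$ independent variables with bounded subexponential norms. Apply Hoeffding's and Bernstein's inequalities on a $1/4$-net of the sphere with at most $9^s$ points. For every $x\ge0$, with probability at least $1-e^{-x}$,
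\[
\eta_{gJ}\le C\Big(\sqrt{(s+x)(|J|+\Gamma_{gJ})}+s+x\Big).
\]
Let $\xi_{gJ}$ be the least $x\ge0$ for which this inequality holds, so that $\E e^{\xi_{gJ}/2}\le2$.

In a fixed layout there are at most $nL$ rectangles. They are disjoint, so their variables $\xi_{gJ}$ are independent. Markov's inequality and a union bound over layouts show that, with probability at least $1-e^{-n}$, every layout has $\sum(|g|+\xi_{gJ})\lesssim nL^2$. Part (ii) follows by the Cauchy--Schwarz inequality.

To prove (iii), fix a pair of layouts with $N$ cells. The matrices $A$ in question lie in a union of at most $(n+1)^{4KN}$ subspaces, each of dimension at most $(4K+1)N$. By Hoeffding's inequality on a net, the projection of $Z$ onto a fixed subspace of dimension $d$ has squared norm at most $C(d+x)$ with probability at least $1-e^{-x}$. Take $x=C(NKL+nL^2)$ and apply a union bound over subspaces and pairs of layouts. \qed

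\subsection{Proof of Proposition \ref{minimax}}

We use the following entropy bound (\cite{GW}; see also \cite[Lemma 3.4]{CGS}). For $0<\epsilon\le1$, the $n_1\times n_2$ matrices with entries in $[0,1]$ that are nondecreasing in both indices have a Frobenius cover of radius $\epsilon\sqrt{n_1n_2}$ and log cardinality at most $C\epsilon^{-2}\log^2(e/\epsilon)$.

Consider the setting of Theorem \ref{main}. We claim that risk $\lesssim wn\log n$ is attainable there. This is trivial if $w\log n>n$, so we may take $\epsilon^2=w\log n/n\le1$.

The rows and columns can be arranged into ordered chains in at most $(2^nn!)^2$ ways. Each arrangement divides $M$ into at most $w^2$ monotone blocks. So the matrices of width at most $w$ have a cover of squared radius at most $\epsilon^2n^2=wn\log n$, whose log cardinality is
\[
\lesssim n\log n+w^2\epsilon^{-2}(\log n)^2\lesssim wn\log n .
\]
With independent bounded noise, least squares over a finite set has risk at most a constant times the squared approximation error plus the log cardinality of the set. This proves the claim.

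Now apply this estimator to the rectangles used in the proof of Corollary \ref{cor}. Each of the $O(\log n)$ depths contributes $O(wn\log n)$ to the risk, and dividing by $n^2$ gives the result. \qed

\end{document}
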